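# Optimal Reconstruction of Truncated SVD from Column Blocks and the Necessity of Low-Rank-Plus-Shift Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the rank-$k$ truncated SVD of a column-partitioned matrix can be recovered, by any method, from short summaries of its blocks. Let the singular values be prescribed arbitrarily, with $\sigma_k>\sigma_{k+1}$, and let $r\ge k$. Suppose that a block of $n_1$ columns is summarized and at least $r+1$ other columns are kept. We prove that no continuous summary of fewer than $(r+1)(n_1-r-1)$ real numbers guarantees a spectral-norm error below
$$\sigma_k\sqrt{(\sigma_{r+1}^2-\sigma_n^2)/(\sigma_k^2-\sigma_n^2)}.$$
The rank-$r$ truncated SVD of the block achieves this error if the row Gram matrix of the block is also known. For $r=k$ it comes within a factor $7$ without that knowledge. For any number of separately summarized blocks we give a corresponding formula, with upper bounds and a lower bound for all randomized summaries of limited bit length. We also show that a single matrix, under two nondegeneracy conditions, can be reconstructed exactly from the truncated SVDs of its blocks for every partition only if it has low-rank-plus-shift structure.

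## 1. Introduction

A large matrix $A\in\mathcal R^{m\times n}$ is often available only as a collection of column blocks, which may arrive at different times or reside on different machines. Let $\sigma_1\ge\dots\ge\sigma_n$ be its singular values, with $\sigma_j=0$ for $j>m$, and put $\lambda_j=\sigma_j^2$. The sum of the first $k$ terms of the SVD is the *truncated SVD* $\operatorname{best}_k(A)$. A common way to approximate it is to truncate the blocks, concatenate the results, and truncate again. Zhang and Zha [16] identified a class of matrices for which nothing is lost; see also [15].

**THEOREM 1.1** ([16, Theorem 2.7]). *Suppose that $A=[A_1,A_2]$ satisfies $A^TA=X+\sigma^2I$, where $X$ is positive semidefinite of rank $k$. If the diagonal blocks of $X$ have ranks $k_1$ and $k_2$, then*
$$\operatorname{best}_k(A)=\operatorname{best}_k([\operatorname{best}_{k_1}(A_1),\operatorname{best}_{k_2}(A_2)]).$$

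The hypothesis, called *low-rank-plus-shift structure*, says that $\sigma_k>\sigma_{k+1}=\sigma_n$. When it holds only up to $\epsilon$, they obtained an error of order $\sqrt\epsilon$. These results concern one sufficient structure and one algorithm. They leave open whether other structures would serve, and whether a better summary of a block would give a smaller error. We address both questions for every list of singular values with $\sigma_k>\sigma_{k+1}$. Errors are measured by the spectral-norm distance to $\operatorname{best}_k(A)$.

*Updating.* Let $A=[A_0,A_1]$, where $A_i$ has $n_i$ columns, $A_0$ is kept and $A_1$ is summarized. For $k\le r<\min(n_0,n_1)$ put
$$\mathcal E_r^2=\lambda_k\,\frac{\lambda_{r+1}-\lambda_n}{\lambda_k-\lambda_n}.\tag{1.1}$$
No continuous summary of fewer than $(r+1)(n_1-r-1)$ real numbers guarantees an error below $\mathcal E_r$, even if $A_1A_1^T$ is supplied free of charge. With the same free information, $\operatorname{best}_r(A_1)$ guarantees $\mathcal E_r$. Without it, the usual algorithm attains $\mathcal E_r$ up to a higher-order term. In particular, among all conditions on the singular values, only $\sigma_{r+1}=\sigma_n$ permits exact updating from continuous summaries of this size.

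*Merging.* Let $A=[A_0,A_1,\dots,A_s]$, where $A_1,\dots,A_s$ are summarized separately. For $q>k$, with $n_0\ge q$ and $n_1,\dots,n_s\ge2q$, put
$$\Phi=\sum_{i=1}^s(\lambda_{qi}-\lambda_{n+1-i}),\qquad
\mathcal M^2=\max_{j\le k}\frac{\lambda_j\Phi}{\lambda_j-\lambda_n+\Phi}.\tag{1.2}$$
Every randomized method that keeps at most $qn_i/8$ bits of block $i$ has root mean square error at least $\mathcal M/2$ on some matrix with these singular values. Truncating the blocks to rank $2q-2$ gives error at most $2\mathcal M$ if the matrices $A_iA_i^T$ are known. Otherwise it gives error at most $10\mathcal M\sqrt{(\lambda_k-\lambda_n)/(\lambda_k-\lambda_{k+1})}$.

*A single matrix.* Suppose that $\operatorname{best}_k(A)$ has no zero column and that the projector onto the trailing right singular subspace is irreducible. Then truncating the blocks to rank $r$ is exact for every partition if and only if $\sigma_{r+1}=\sigma_n$.

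Error bounds for particular updating and merging algorithms appear in [1, 9, 15, 16], and [12] treats the updating scheme of [14] as a Rayleigh–Ritz method. Space lower bounds for arbitrary algorithms appear in [3, 7, 13], and Price and Xun [11] prove one for computing a leading singular vector to high accuracy. Those lower bounds are worst-case statements, in which the hard instance chooses its own singular values. To our knowledge, none was known for each prescribed spectrum, which is what a necessity statement requires.

Two limits of the results should be noted. The summary sizes above are comparable with the storage of the *right* singular vectors, and hence with the total storage when $m=O(n_i)$. For tall matrices, Theorem 4.3 gives a bound in terms of $m$, with a smaller error. Also, our upper bounds assume exact arithmetic, so their comparison with bit counts ignores the word length.

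Section 2 treats exact reconstruction of a single matrix. Section 3 proves a perturbation theorem and derives the upper bounds from it. Section 4 proves the lower bounds.

## 2. Conditions for Exact Reconstruction

NOTE. We always assume $\sigma_k>\sigma_{k+1}$ and write
$$G=A^TA,\qquad \gamma=\lambda_k-\lambda_{k+1},\qquad \tau_j=\lambda_j-\lambda_n.$$
The matrices $U$ and $V=[v_1,\dots,v_k]$ contain the $k$ leading left and right singular vectors of $A$. The norm $\|\cdot\|$ is the spectral norm, and $X_+$ is the positive part of a symmetric matrix $X$. Truncated SVDs other than $\operatorname{best}_k(A)$ need not be unique. Unless we say otherwise, any choice is allowed.

Truncating some blocks of $A$ to rank $r$ produces $AP$, where $P$ is a block diagonal orthogonal projector. We call the truncation *exact* if $\operatorname{best}_k(AP)=\operatorname{best}_k(A)$. This is equivalent to
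$$PV=V,\tag{2.1}$$
which is a form of the criterion in [16, Section 2]. Necessity holds because the rows of $\operatorname{best}_k(AP)$ lie in the range of $P$. Conversely, (2.1) gives $AP=\operatorname{best}_k(A)+(A-\operatorname{best}_k(A))P$. The two terms have orthogonal row spaces and orthogonal column spaces, and the second has norm at most $\sigma_{k+1}$.

A *one-column update* keeps one column of $A$ and truncates the block formed by the other $n-1$. A symmetric matrix is *irreducible* if no symmetric permutation makes it block diagonal.

**THEOREM 2.1.** *Let $k\le r\le n-2$, and suppose that $\operatorname{best}_k(A)$ has no zero column. If each one-column update is exact for some choice of the rank-$r$ truncation, then the eigenspaces of $G$ for distinct eigenvalues not exceeding $\lambda_{r+1}$ have pairwise disjoint supports.*

*If the orthogonal projector onto the sum of these eigenspaces is irreducible, the following are equivalent.*

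1. *Each one-column update is exact for some choice of the rank-$r$ truncation.*
2. *Truncation to rank $r$ is exact for every partition and every choice.*
3. *$\sigma_{r+1}=\sigma_n$.*

*Proof.* Fix $i$ and write $e_i=\sum_\nu y_\nu$, where the $y_\nu\ne0$ are eigenvectors of $G$ for distinct eigenvalues $\nu$. Suppose that the two smallest of these, $\alpha<\beta$, are both at most $\lambda_{r+1}$. The function $\sum_\nu\|y_\nu\|^2/(\nu-\theta)$ has a zero $\theta\in(\alpha,\beta)$. The vector $z=\sum_\nu y_\nu/(\nu-\theta)$ then satisfies
$$z_i=0,\qquad (G-\theta I)z=e_i.$$

Let $G'$ be $G$ without row and column $i$. After its $i$th entry is removed, $z$ is an eigenvector of $G'$ with eigenvalue $\theta$. Interlacing gives $\theta<\lambda_{r+1}\le\lambda_r(G')$, so $Pz=0$ for every choice of the truncation. However, some $v_j$ with $j\le k$ has a nonzero $i$th entry, and
$$v_j^Tz=\frac{v_j^Te_i}{\lambda_j-\theta}\ne0.$$
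This contradicts (2.1). Thus each coordinate belongs to the support of at most one of the eigenspaces in question.

If the projector is irreducible, there can be only one such eigenspace, so 1 implies 3. Now assume 3, and let $z$ be a discarded right singular vector of a block, padded with zeros. Interlacing gives $z^T(G-\lambda_nI)z=0$. Hence $Gz=\lambda_nz$ and $V^Tz=0$, which proves 2. Clearly 2 implies 1. □

EXAMPLE 1. Irreducibility cannot be omitted. Let $J$ be the $p\times p$ matrix of ones, with $p\ge2$, and let
$$G=\begin{bmatrix}I+3J&J\\ J&2I+3J\end{bmatrix},\qquad k=1,\quad r=2.$$
For any principal submatrix, the vectors that are constant on each of the two index classes form an invariant subspace of dimension at most two. The eigenvalues on this subspace are at least $3$, and all others are $1$ or $2$. Since $v_1$ is positive and constant on each class, (2.1) holds for every partition. Nevertheless $\lambda_3=2$ and $\lambda_n=1$.

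When $r=k$ and $V$ is in general position, it is enough to test blocks of one size, for instance $n/2$.

**THEOREM 2.2.** *Suppose that every $k$ rows of $V$ are linearly independent, and fix $p$ with $k+2\le p\le n-1$. Truncating a block of $p$ columns to rank $k$ is exact for every such block if and only if $\sigma_{k+1}=\sigma_n$.*

*Proof.* Sufficiency was shown above. For necessity, let $C$ be a set of $k+1$ indices. Up to scaling, there is a unique nonzero $z_C\in\ker V^T$ supported on $C$, and its support is all of $C$.

Take $S\supset C$ with $|S|=p$. The row submatrix $V_S$ has rank $k$. By (2.1), its range is the retained invariant subspace of $G_{SS}$, so $\sum_{j\in S}(Gz_C)_jV_j=0$, where $V_j$ is row $j$ of $V$. The sum over all $j$ is $z_C^TGV=0$, so the sum over $j\notin S$ vanishes too.

Thus any $n-p$ of the vectors $(Gz_C)_jV_j$, $j\notin C$, add up to zero. Since $1\le n-p<n-k-1$, all of them are zero. It follows that $Gz_C$ is supported on $C$. It also lies in $\ker V^T$, so $z_C$ is an eigenvector of $G$.

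Within a set of $k+2$ indices, the vectors $z_C$ are at least three pairwise nonparallel eigenvectors in a plane. They therefore share an eigenvalue. Exchanging one index at a time shows that all the $z_C$ do. They span $\ker V^T$, so $\lambda_{k+1}=\lambda_n$. □

## 3. Perturbation Analysis

We begin with a bound for an arbitrary projector. Unlike the bounds in [16], it does not involve $\|A\|$, and Section 4 will show that its leading term cannot be improved.

**THEOREM 3.1.** *Let $P$ be an orthogonal projector and $D=I-P$. Let $\lambda_n\le b<\lambda_k$ and $\|D(G-bI)_+D\|\le\omega$. Put*
$$\rho=\frac{\omega}{\lambda_k-b},\qquad \phi=\omega+b-\lambda_n.$$
*Then*
$$\|\operatorname{best}_k(A)-UU^TAP\|^2=\|\operatorname{best}_k(A)D\|^2\le\lambda_k\rho,\tag{3.1}$$
$$\|\operatorname{best}_k(A)-\operatorname{best}_k(AP)\|\le\|\operatorname{best}_k(A)D\|+3\sigma_{k+1}.\tag{3.2}$$
*If $\phi<\gamma$, then*
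$$\|\operatorname{best}_k(A)-\operatorname{best}_k(AP)\|^2\le\lambda_k\left(\rho+\frac{\phi^2}{(\gamma-\phi)^2}\right).\tag{3.3}$$

*Proof.* Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. For $c\le b$, the ratio $(\lambda-c)/(\lambda-b)$ is nonincreasing in $\lambda>b$. Hence $V(\Lambda-cI)V^T\preceq\frac{\lambda_k-c}{\lambda_k-b}(G-bI)_+$, and
$$\|(\Lambda-cI)^{1/2}V^TD\|^2\le(\lambda_k-c)\rho.\tag{3.4}$$
Taking $c=0$ gives (3.1). Inequality (3.2) follows by passing through $A$ and $AP$, using $\|AD\|\le\|\operatorname{best}_k(A)D\|+\sigma_{k+1}$ and $\sigma_{k+1}(AP)\le\sigma_{k+1}$.

For (3.3), put $Y=(G-\lambda_nI)^{1/2}$, $\hat Y=YP$ and $E=YDY$. Since $Y^2\preceq(G-bI)_++(b-\lambda_n)I$, we have
$$\|E\|=\|D(G-\lambda_nI)D\|\le\phi.\tag{3.5}$$
The eigenvalues $\hat\tau_j$ of $\hat Y\hat Y^T=Y^2-E$ lie in $[\tau_j-\phi,\tau_j]$. In particular, $\hat\tau_k>\tau_{k+1}\ge\hat\tau_{k+1}$.

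Write the SVD of $\operatorname{best}_k(\hat Y)$ as $\hat U\hat T^{1/2}\hat V^T$. The identity $PGP=\hat Y^T\hat Y+\lambda_nP$ shows that $\operatorname{best}_k(AP)$ is unique and equals $A\hat V\hat V^T$. We must therefore bound $A\Delta$, where $\Delta=VV^T-\hat V\hat V^T$.

Let $\Pi=VV^T$, $\hat\Pi=\hat U\hat U^T$, $K=(I-\Pi)\hat U$ and $\eta=\phi/(\gamma-\phi)$. As in [4], we use the Sylvester equation
$$K\hat T=(I-\Pi)Y^2K-(I-\Pi)E\hat U.$$
It gives $\hat\tau_k\|K\|\le\|K\hat T\|\le\tau_{k+1}\|K\|+\phi$. Consequently $\|K\|\le\eta$ and $\|K\hat T\|\le\eta\hat\tau_k$, so $\|K\hat T^{1/2}\|\le\eta\sqrt{\tau_k}$. The projectors have equal rank, so also $\|\Pi(I-\hat\Pi)\|=\|K\|\le\eta$.

Now
$$Y\Delta=\Pi Y-\hat\Pi\hat Y=\Pi YD+\Pi(I-\hat\Pi)\hat Y-(I-\Pi)\hat\Pi\hat Y.$$
The last two terms each have norm at most $\eta\sqrt{\tau_k}$. Their row spaces are orthogonal and so are their column spaces, so their sum obeys the same bound. Their rows lie in the range of $P$ and are orthogonal to those of $\Pi YD$. By (3.4) with $c=\lambda_n$,
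$$\|Y\Delta\|^2\le\tau_k(\rho+\eta^2).$$
Finally, $\|\Delta\|=\|V^T\Delta\|\le\|Y\Delta\|/\sqrt{\tau_k}$. Hence
$$\|A\Delta\|^2\le\|Y\Delta\|^2+\lambda_n\|\Delta\|^2\le\lambda_k(\rho+\eta^2).\qquad\square$$

The approximation $UU^TAP$ can be formed whenever the matrices $A_iA_i^T$ are known, because their sum determines $U$. The approximation $\operatorname{best}_k(AP)$ needs only the truncated blocks.

**COROLLARY 3.2.** *Let $A=[A_0,A_1]$, $k\le r<n_1$, $\tilde A=[A_0,\operatorname{best}_r(A_1)]$ and $\epsilon=\lambda_{r+1}-\lambda_n$. Then*
$$\|\operatorname{best}_k(A)-UU^T\tilde A\|\le\mathcal E_r.$$
*If $\epsilon<\gamma$, then*
$$\|\operatorname{best}_k(A)-\operatorname{best}_k(\tilde A)\|^2\le\mathcal E_r^2+\frac{\lambda_k\epsilon^2}{(\gamma-\epsilon)^2}.$$
*If $r=k$, then $\|\operatorname{best}_k(A)-\operatorname{best}_k(\tilde A)\|\le7\mathcal E_k$, with no restriction on $\epsilon$.*

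*Proof.* By interlacing, Theorem 3.1 applies with $b=\lambda_n$ and $\omega=\epsilon$. This gives the first two bounds. For $r=k$, put $t=\epsilon/\tau_k$, so that $\gamma=(1-t)\tau_k$ and $\mathcal E_k^2=\lambda_kt$. If $t\le1/4$, the second bound is at most $2\mathcal E_k^2$. Otherwise $\sigma_k<2\mathcal E_k$, and we use (3.2). □

**Merging Several Blocks.** Let $A=[A_0,A_1,\dots,A_s]$, where $A_0$ may be empty. Let $q>k$ and $n_i\ge2q$ for $i\ge1$. Put $r=2q-2$, $b=\lambda_{n+1-s}$ and $X=G-bI$. We consider two procedures.

*One-level merging* truncates each of $A_1,\dots,A_s$ to rank $r$. It needs no knowledge of the singular values of $A$.

*Tree merging* uses the value $b$ and a shifted form of the shrinkage step of Frequent Directions [7, 10]. It stores pairs $(C,AC)$. Initially each block has the pair in which $C$ consists of the corresponding columns of $I_n$. Pairs are joined by concatenation. To *compress* a pair, diagonalize
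$$C^TXC=(AC)^T(AC)-bC^TC=Q\operatorname{diag}(\theta_j)Q^T,\qquad\theta_1\ge\theta_2\ge\cdots.$$
Put $\delta=\max(\theta_{r+1},0)$, or $\delta=0$ if $C$ has at most $r$ columns. Let $c_j=(1-\delta/\theta_j)^{1/2}$ if $\theta_j>\delta$, and $c_j=0$ otherwise. Multiply both members of the pair on the right by $Q\operatorname{diag}(c_j)$ and drop the columns with $c_j=0$. At most $r$ columns remain.

Given any binary tree with leaves $A_1,\dots,A_s$, we compress at each leaf, and join and compress at each internal node. At the end we join the pair of $A_0$ and let $P$ project onto the range of $C$. The matrix $AP=(AC)C^\dagger$ is then available.

**LEMMA 3.3.** *Suppose that $h<2s$ compressions have been performed. Let $C$ be the concatenation of all current coefficient matrices, and let $P$ be an orthogonal projector with $PC=C$. Then $D=I-P$ satisfies*
$$\|DX_+D\|\le\sum_{i=1}^h(\lambda_{qi}-b)_++\sum_{j=1}^n(b-\lambda_j)_+.$$

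*Proof.* For compression $i$, put $R_i=C'Q\operatorname{diag}((1-c_j^2)^{1/2})$, where $C'$ is the matrix being compressed. Then
$$CC^T+\sum_iR_iR_i^T=I,\qquad R_i^TXR_i=\operatorname{diag}(\min(\theta_j,\delta_i)).$$
Thus $CC^T\preceq P$ and $D\preceq\sum_iR_iR_i^T\preceq I$. Writing $X=X_+-X_-$, we obtain
$$\|DX_+D\|\le\sum_i\|R_i^TX_+R_i\|\le\sum_i\left(\delta_i+\operatorname{tr}R_i^TX_-R_i\right)\le\sum_i\delta_i+\operatorname{tr}X_-.$$

It remains to bound $\sum_i\delta_i$. If $\delta_i>0$, the leading block of $R_i^TXR_i$ of order $2q-1$ is $\delta_iI$. Hence there is a matrix $\Omega_i$ with $q$ orthonormal columns such that $L_i=R_i\Omega_i$ satisfies $L_i^TXL_i=\delta_iI_q$ and has range orthogonal to the $q-1$ leading eigenvectors of $G$.

The matrix $L=\sum_iL_iL_i^T$ annihilates those eigenvectors, has rank at most $qh$, and satisfies $0\preceq L\preceq I$. Therefore
$$q\sum_i\delta_i=\operatorname{tr}(XL)\le\sum_{j=q}^{q+qh-1}(\lambda_j-b)_+\le q\sum_{i=1}^h(\lambda_{qi}-b)_+.\qquad\square$$

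**THEOREM 3.4.** *Let $q>k$ and $n_1,\dots,n_s\ge2q$, and let $\Phi$ and $\mathcal M$ be as in (1.2). Both one-level merging and tree merging, at rank $2q-2$, satisfy*
$$\|\operatorname{best}_k(A)-UU^TAP\|\le2\mathcal M,\qquad
\|\operatorname{best}_k(A)-\operatorname{best}_k(AP)\|\le10\sqrt{\tau_k/\gamma}\;\mathcal M.$$
*If $2\Phi<\gamma$, one-level merging also satisfies*
$$\|\operatorname{best}_k(A)-\operatorname{best}_k(AP)\|^2\le\lambda_k\left(\frac{\Phi}{\tau_k-\Phi}+\frac{4\Phi^2}{(\gamma-2\Phi)^2}\right).\tag{3.6}$$

*Proof.* Since $n\ge2qs$, we have $b\le\lambda_{qs}<\lambda_k$. The terms of $\Phi$ are nonnegative, and $b-\lambda_n\le\lambda_q-\lambda_n\le\Phi$.

For $h=s$, the bound in Lemma 3.3 equals $\Phi$. Compressing a leaf leaves only multiples of right singular vectors that every rank-$r$ truncation retains. Theorem 3.1 therefore applies to one-level merging with $\omega=\Phi$ and $\phi\le2\Phi$, which gives (3.6).

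Tree merging has $h=2s-1$, and the terms $(\lambda_{qi}-b)_+$ are nonincreasing. So for both procedures we may take $\omega=2\Phi$, with $\phi\le3\Phi$. For a unit vector $z$ in the range of $D$, (3.5) gives
$$\|\operatorname{best}_k(A)z\|^2\le\Big(\max_{j\le k}\frac{\lambda_j}{\tau_j+\Phi}\Big)\sum_{j\le k}(\tau_j+\Phi)(v_j^Tz)^2\le4\mathcal M^2.$$
This is the first bound.

For the second, put $t=\Phi/\tau_k$ and $c=\gamma/\tau_k\le1$, and note that $\mathcal M^2\ge\lambda_kt/(1+t)$. If $t\le c/6$, then $\rho\le2.4t$ and $\phi/(\gamma-\phi)\le6t/c\le1$. By (3.3), the squared error is at most $8.4\lambda_kt/c\le10\mathcal M^2/c$. If $t>c/6$, then $\sigma_k\le\sqrt{7/c}\,\mathcal M$. By (3.2), the error is at most $(2+3\sqrt7)\mathcal M/\sqrt c\le10\mathcal M/\sqrt c$. □

## 4. Lower Bounds

Fix the block sizes, and let $\mathcal A$ be the set of all $m\times n$ matrices with singular values $\sigma_1,\dots,\sigma_n$. The methods considered below may depend on these singular values.

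Our plan is to give each block a singular value of multiplicity $q$, and to hide part of a leading singular vector of $A$ in its singular subspace. The block alone does not reveal which of the $q$ directions matters. Concealing the relevant direction is a standard device in communication lower bounds [11, 13]. The following lemma achieves it without changing any singular value of $A$.

**LEMMA 4.1.** *Let $j\le k<q$, $n_0\ge q$ and $n_1,\dots,n_s>q$. There is a symmetric matrix $G$ with eigenvalues $\lambda_1,\dots,\lambda_n$, and a unit eigenvector $v$ for $\lambda_j$, with the following properties.*

1. *For $i\ge1$, block $i$ of $v$ is $\xi_ie_1$. If $\xi_i\ne0$, then $G_{ii}$ is diagonal and its first $q$ diagonal entries are equal.*
2. *$\sum_{i\ge1}\xi_i^2\ge\min(\Phi/\tau_j,1/2)$. If $s=1$, then $\xi_1^2=(\lambda_q-\lambda_n)/\tau_j$.*

*Proof.* Put $\mu_i=\lambda_{qi}$ and $b_i=\lambda_{n+1-i}$. Since $n\ge q(s+1)+s$, the indices of the $b_i$ exceed $q(s+1)$. We construct $q$ symmetric matrices of order $s+1$, with rows numbered $0,\dots,s$.

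For the first, we use successive plane rotations, as in [2]. Start from $\operatorname{diag}(\lambda_j,b_1,\dots,b_s)$, with eigenvector $e_0$, and put $d_0=\lambda_j$. For $i=1,2,\dots,s$, as long as $d_{i-1}>\mu_i$, apply a rotation similarity in the plane $(0,i)$ whose angle satisfies
$$\sin^2\vartheta_i=\frac{\mu_i-b_i}{d_{i-1}-b_i}.$$
Coordinate $i$ is uncoupled before this step. Its diagonal entry therefore becomes $\mu_i$, and entry $(0,0)$ becomes $d_i=d_{i-1}-(\mu_i-b_i)$. The square of coordinate $0$ of the eigenvector is multiplied by
$$\cos^2\vartheta_i\le\frac{d_i-\lambda_n}{d_{i-1}-\lambda_n}.$$

Let $h$ be the number of steps performed. We have $h\ge1$, because $\lambda_j>\lambda_q$. The other coordinates $\xi_i$ of the eigenvector vanish for $i>h$ and satisfy
$$\sum_i\xi_i^2\ge(\lambda_j-d_h)/\tau_j,$$
with equality if $s=1$. If $h=s$, the right side is $\Phi/\tau_j$. If $h<s$, then $d_h\le\mu_{h+1}\le\mu_1$ and $d_h\le d_1=\lambda_j+\lambda_n-\mu_1$. Averaging these inequalities shows that the right side is at least $1/2$.

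For each of the other $q-1$ matrices, choose an unused index from each group $\{q(i-1)+1,\dots,qi\}$, $i=1,\dots,s+1$, avoiding $j$. The chosen eigenvalues satisfy
$$\nu_1\ge\mu_1\ge\nu_2\ge\dots\ge\mu_s\ge\nu_{s+1}.$$
By the converse of Cauchy interlacing [6; 8, Section 4.3], $\operatorname{diag}(\mu_1,\dots,\mu_s)$ can be bordered by a row and column $0$ to give a symmetric matrix with eigenvalues $\nu_1,\dots,\nu_{s+1}$.

Place the $l$th of the $q$ matrices on the $l$th coordinates of the $s+1$ blocks. Put the unused eigenvalues in the remaining diagonal positions, and zeros elsewhere. □

We will repeatedly use the fact that two matrices of the same size with the same Gram matrix differ by an orthogonal left factor.

**Continuous Summaries.** The use of the Borsuk–Ulam theorem below follows the theory of nonlinear widths [5].

**THEOREM 4.2.** *Let $s=1$ and $k\le r<\min(n_0,n_1)$. Let $\mathcal S:\mathcal R^{m\times n_1}\to\mathcal R^N$ be continuous, where $N<(r+1)(n_1-r-1)$. Let $\hat A$ be any function of $A_0$, $A_1A_1^T$ and $\mathcal S(A_1)$. Then some $A\in\mathcal A$ satisfies*
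$$\|\operatorname{best}_k(A)-\hat A\|\ge\mathcal E_r.$$

*Proof.* Take $G$, $v$ and $\xi=\xi_1$ from Lemma 4.1 with $q=r+1$ and $j=k$, so that $\sigma_k|\xi|=\mathcal E_r$. Choose $F=[F_0,F_1]\in\mathcal A$ with $F^TF=G$. For $Z\in\mathcal R^{(n_1-q)\times q}$ with $\|Z\|=1$, the matrix
$$O(Z)=\begin{bmatrix}(I-Z^TZ)^{1/2}&-Z^T\\ Z&(I-ZZ^T)^{1/2}\end{bmatrix}$$
is orthogonal. These $Z$ form the unit sphere of a normed space of dimension greater than $N$. By the Borsuk–Ulam theorem, there is a $Z$ for which $F_1O(Z)^T$ and $F_1O(-Z)^T$ have the same summary.

Choose a unit vector $x$ with $\|Zx\|=1$, and an orthogonal $R=\operatorname{diag}(R',I)$ with $R'$ of order $q$ and $R'e_1=x$. Since $R$ commutes with $G_{11}$, there is an orthogonal $Q$ with $F_1R=QF_1$. Define
$$A^\pm=[QF_0,\;F_1O(\pm Z)^T]=QF\operatorname{diag}(I,O(\pm Z)R)^T.$$
Both matrices lie in $\mathcal A$, and they produce the same $\hat A$.

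They share the left singular vector $u=QFv/\sigma_k$. The corresponding right singular vectors $v^\pm$ have block $1$ equal to
$$\xi\,O(\pm Z)\begin{bmatrix}x\\0\end{bmatrix}=\begin{bmatrix}0\\ \pm\xi Zx\end{bmatrix}.$$
Since $u^T\operatorname{best}_k(A^\pm)=\sigma_k(v^\pm)^T$, the two truncated SVDs are at least $2\mathcal E_r$ apart. One of them is at distance at least $\mathcal E_r$ from $\hat A$. □

REMARK. Corollary 3.2 and Theorem 4.2 give the same number $\mathcal E_r$, with no intervening constant. Thus the $\sqrt\epsilon$ behavior found in [16] belongs to the updating problem itself, and it occurs for every spectrum.

For tall matrices, the size of the summary must also grow with $m$.

**THEOREM 4.3.** *Let $s=1$, $k\le r<n_0$ and $r+1<n_1$. Let $\mathcal S:\mathcal R^{m\times n_1}\to\mathcal R^N$ be continuous, where $N<(r+1)(m-2n)$. For any function $\hat A$ of $A_0$ and $\mathcal S(A_1)$, some $A\in\mathcal A$ satisfies*
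$$\|\operatorname{best}_k(A)-\hat A\|\ge(\sigma_n/\sigma_k)\,\mathcal E_r.$$

*Proof.* Take $q$, $G$, $v$ and $\xi$ as before, and let $[Y_0,Y_1]=(G-\lambda_nI)^{1/2}$. For $Z\in\mathcal R^{(m-2n)\times q}$ with $\|Z\|=1$, the matrix
$$[T_0,T_1(Z)]=\left[\begin{array}{c|cc}I_{n_0}&0&0\\0&(I-Z^TZ)^{1/2}&0\\0&0&I_{n_1-q}\\0&Z&0\end{array}\right]$$
has orthonormal columns. By the Borsuk–Ulam theorem, we can choose $Z$ so that stacking $Y_1$ on $\sigma_nT_1(Z)$ or on $\sigma_nT_1(-Z)$ gives the same summary.

Choose $x$ and $R$ as before, and an orthogonal $Q$ with $Y_1R=QY_1$. The matrices
$$A^\pm=\begin{bmatrix}QY_0&Y_1\\ \sigma_nT_0&\sigma_nT_1(\pm Z)\end{bmatrix}$$
produce the same $\hat A$. Both have Gram matrix $\tilde RG\tilde R^T$, where $\tilde R=\operatorname{diag}(I,R)$. They therefore lie in $\mathcal A$ and share the right singular vector $\tilde Rv$. The result follows from
$$\|(\operatorname{best}_k(A^+)-\operatorname{best}_k(A^-))\tilde Rv\|=\|(A^+-A^-)\tilde Rv\|=2\sigma_n|\xi|.\qquad\square$$

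**Randomized Summaries.** We now drop continuity and allow any number of blocks. The summary $M_i$ of block $i$ is a function of $A_i$ and of random choices shared by all blocks, and it takes at most $2^{B_i}$ values. The output $\hat A$ may depend on the summaries, the random choices, $A_0$, and all the matrices $A_iA_i^T$. All functions are assumed measurable.

**THEOREM 4.4.** *Let $q>k$, $n_0\ge q$, $n_1,\dots,n_s>q$ and $0\le\delta<1/2$. If $B_i\le\delta q(n_i-q)$ for $i=1,\dots,s$, then some $A\in\mathcal A$ satisfies*
$$\mathbf E\|\operatorname{best}_k(A)-\hat A\|^2\ge(1-2\delta)\max_{j\le k}\lambda_j\min\left(\frac\Phi{\tau_j},\frac12\right)\ge\frac{1-2\delta}2\,\mathcal M^2.$$

*Proof.* We first record a standard consequence of concentration. Let $W$ consist of $q$ columns of a Haar orthogonal matrix of order $n_i$, and put $d=n_i-q+1$. Given its predecessors, each column $w$ is uniform on the unit sphere of a subspace of dimension at least $d$. Its conditional moment generating function is therefore at most $\exp(\|c\|^2/2d)$ at the point $c$. Hence, for every matrix $C$,
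$$\mathbf E\exp(\operatorname{tr}C^TW)\le\exp(\|C\|_F^2/2d).$$

Suppose that $W$ has conditional mean $\bar W$ on an event of probability $p$. Jensen's inequality, with $C=d\bar W$, gives $\|\bar W\|_F^2\le2\ln(1/p)/d$. Averaging over the values of a random variable $M$ that takes at most $2^{B_i}$ values, we get
$$\mathbf E\|\mathbf E[W\mid M]\|_F^2\le\frac{2B_i\ln2}{d}\le2\delta q.\tag{4.1}$$

Fix $j\le k$, take $G$ and $v$ from Lemma 4.1, and choose $F\in\mathcal A$ with $F^TF=G$. Let $Q$, $O_i$ and $R_i'$ be independent Haar orthogonal matrices of orders $m$, $n_i$ and $q$. Put $R_i=\operatorname{diag}(R_i',I)$ and
$$A=QF\operatorname{diag}(I,O_1R_1,\dots,O_sR_s)^T.$$
It suffices to bound the mean squared error on this random member of $\mathcal A$, with the random choices of the method held fixed.

The vector $u=QFv/\sigma_j$ is a left singular vector of $A$. Block $i$ of the corresponding right singular vector is $\xi_iW_ix_i$, where $W_i$ consists of the first $q$ columns of $O_i$ and $x_i=R_i'e_1$. If $\hat A_i$ denotes block $i$ of $\hat A$, then
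$$\|\operatorname{best}_k(A)-\hat A\|^2\ge\sum_{i\ge1}\|\sigma_j\xi_iW_ix_i-\hat A_i^Tu\|^2.\tag{4.2}$$

Fix $i$ with $\xi_i\ne0$, and write $A_i=H_iO_i^T$ with $H_i=QF_iR_i^T$. The matrices $F_iR_i^T$ and $F_i$ have the same Gram matrix. Since $Q$ is Haar, the conditional distribution of $H_i$ given $R_i$ does not depend on $R_i$. Thus $x_i$ is a uniform unit vector independent of $(H_i,O_i)$.

Let $\mathcal F_i$ be the $\sigma$-field generated by $Q$, all the $R_l$, all the $O_l$ with $l\ne i$, and $M_i$. Both $u$ and $\hat A$ are $\mathcal F_i$-measurable. Because $M_i$ is a function of $H_iO_i^T$,
$$\bar W_i:=\mathbf E[W_i\mid\mathcal F_i]=\mathbf E[W_i\mid H_i,M_i].$$
This matrix is independent of $x_i$. Applying (4.1) conditionally on $H_i$ gives
$$\mathbf E\|\bar W_ix_i\|^2=\mathbf E\|\bar W_i\|_F^2/q\le2\delta.$$

The unit vector $W_ix_i$ has conditional mean $\bar W_ix_i$. Every $\mathcal F_i$-measurable estimate of it therefore has mean squared error at least $1-2\delta$. So term $i$ of (4.2) has expectation at least $(1-2\delta)\lambda_j\xi_i^2$. Summing over $i$ and using Lemma 4.1 proves the first inequality. The second follows from $\min(t,1/2)\ge t/(2+2t)$. □

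REMARK. When $n_i\ge2q$, taking $\delta=1/4$ gives the lower bound stated in Section 1. Moreover, the ratio of the upper bound (3.6) to the first lower bound of Theorem 4.4 tends to one as $\delta\to0$ and $\Phi\tau_k/\gamma^2\to0$, uniformly in $s$. In this limit the usual merging algorithm has the correct leading constant.

REMARK. Theorem 4.4 applies to every merge tree whose leaves are summarized within the stated budget. If no block is kept and $s\ge2$, we may hand one block to the method in full. This removes only the smallest term of $\Phi$, and reduces $\mathcal M^2$ by at most one half. The theorem with $s>1$ does not cover sequential schemes in which each new block is examined together with the summary of its predecessors. The bounds for $s=1$ still apply to such schemes.

EXAMPLE 2. Let $\lambda_{k+1}=\dots=\lambda_{n-1}=1$. If $\lambda_n=1$, merging at rank $k$ is exact. If $\lambda_n=0$, then $G$ is still a perturbation of the identity of rank $k+1$. However, $\mathcal E_r=1=\sigma_{r+1}$ for every admissible $r$. A single small singular value removes the entire benefit of the shift, for all the methods of Theorem 4.2. The semidefiniteness of $X$ in Theorem 1.1 is therefore essential.
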